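# How Much Do Data Shifts Hurt CoT? Two Dichotomies for Learning from Poisoned Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of Thought (CoT) supervision makes arbitrary computations efficiently learnable when the training traces are correct. Yin, Banerjee and Singh studied how poisoned steps and distribution shift damage one training procedure for $k$-parity. We determine the damage that no learner can avoid, for every model in which an adversary alters each trace within prescribed limits and leaves the answer intact. The traces compatible with a poisoned example form a prefix tree. The worst-case cost of learning a task with $M$ candidate step rules is $M^{\Theta(r)}$, where $r$ is the largest Strahler number of such a tree. Under arbitrary distribution shift, with abstention allowed, the cost is $M^{\Theta(R)}$, where $R$ is the largest number of forks on a path. The lower bounds are unconditional for statistical query learners, and hold for all learners under assumptions on local pseudorandom generators. In particular, Boolean circuits are learnable in polynomial time from traces with any constant number of changed, inserted or deleted steps. For general tasks, one flipped token per trace and arbitrary distribution shift are each tractable alone, but intractable together.

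## 1 Introduction

Intermediate reasoning steps can turn a hard learning problem into an easy one. They let neural networks learn parity by gradient descent [23, 17], and they make every efficient computation learnable by a suitable next-token predictor [21, 20, 13]. These guarantees assume that the steps shown in training are correct.

Yin, Banerjee and Singh [24] asked what remains when the steps are poisoned and the inputs are shifted. They analyze one gradient step of a one-layer transformer on the tree decomposition of $k$-parity, and report that flipping an $O(1/k)$ fraction of the CoT tokens defeats it. Other tasks and other decompositions are left open. An analysis of one procedure also cannot tell whether the poisoning defeats that procedure or makes the problem itself hard.

In this paper, we classify the poisoning patterns that make the problem hard, with and without distribution shift.

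**Motivations.** Our main question is the following.

> Which data shifts destroy the computational advantage of CoT, whatever learner is used?

We divide it into three parts.

1. How much poisoning can an efficient learner tolerate, and which patterns matter?
2. Can poisoning and distribution shift be harmless separately but harmful together?
3. What mechanism explains the answers?

**Choice of the model.** We let each step be produced by an unknown rule from a known list. This covers the parity decomposition of [24], all circuits of bounded fan-in, and Turing machines. The poisoner may alter the reasoning but not the final answer, as in recent attacks on reasoning models [6]. The answers alone then suffice statistically, so any harm is computational.

**Contributions.**

1. Theorem 4.1 shows that the exponent of learning from poisoned traces is the *Strahler number* of the poisoning model, up to constant factors. For $b$ edits per trace it is $\Theta(b)$.
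2. Theorem 4.2 shows that under arbitrary distribution shift the exponent is a second quantity, the *fork depth*. The two can differ by the whole length of the trace.
3. We give two further positive results. Random corruption at any constant rate below $1/2$ can be tolerated on top of the adversarial flips (Theorem 4.4). Steps of fan-in two tolerate a constant number of flips even under arbitrary shift (Theorem 4.5).
4. For the parity decomposition of [24], any constant number of flips per trace is tolerable, and no unbounded number is tolerable for efficient statistical query learners (Corollary 4.6).

## 2 Related works

**Learning from correct CoT.** Rivest and Sloan [21] learn circuits from their gate values, with a predictor that may abstain but never errs. Malach [20] and Joshi et al. [13] develop the autoregressive framework. Its sample complexity and online theory are studied in [12, 9]. The case $R=0$ of Theorem 4.2 is essentially the result of [21].

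**Limitations of imperfect CoT.** Besides [24], Rohatgi et al. [22] prove computational barriers for misspecified autoregressive models. Joshi et al. [14] show that correct traces from several sources can make autoregressive linear thresholds hard to learn, using lattices or local pseudorandom generators. These works treat particular kinds of imperfect data. We know of no earlier classification of poisoning models by computational cost. Nor do we know of a distribution-free polynomial-time learner for circuits with even one adversarially flipped gate value in every trace.

**Origins of the techniques.** Our learner collects low-degree polynomial constraints, in the manner of Arora and Ge's algorithm for parity with structured noise [2] and of polynomial calculus [7]. The additional difficulty here is that each step depends on earlier tokens whose true values are unknown.

The Strahler number is the tree rank of Ehrenfeucht and Haussler [10]. That small rank gives a shallow leaf is also used in [4, 18]. Barceló et al. [3] relate the rank of a *target function* to the CoT length needed to express it, which is a different question.

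Our hardness proofs follow Daniely and Vardi [8] and Blum et al. [5]. The lower bound under shift is modelled on Kalai and Kanade's observation [15] that conjunctions become as hard as DNF under arbitrary shift.

## 3 Problem setup

**Notation.** Tokens come from a finite alphabet $\Sigma\supseteq\{\pm1\}$. For nonempty $C\subseteq\Sigma^T$, $\operatorname{trie}(C)$ is the tree of all prefixes of members of $C$. A *subtree* is a nonempty prefix-closed set of nodes. A *fork* of a tree is a node with at least two children in that tree.

### 3.1 Reasoning tasks

A *generator* $h$ maps an input $x$ and a prefix $u\in\Sigma^{\le T}$ to a token. Iterating it $T+1$ times produces a *trace* $z\in\Sigma^T$ followed by an *answer* $y$. A *task* is a known family of generators, one of which is the unknown target.

In a **list task** there are finitely many *slots*, each with a known list of generators called *rules*. A known function assigns a slot to every pair $(x,u)$. The target selects one rule per slot, and on $(x,u)$ it applies the selected rule of that slot.

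For example, consider circuits with $d$ inputs and $T+1$ gates of fan-in two, whose trace lists the first $T$ gate values. A slot is a gate, and a rule is a pair of earlier wires with a truth table. There are $O((d+T)^3)$ rules, and the wiring is unknown. For Turing machines, a slot is an entry of the transition table.

Our main upper bounds hold more generally. A task is **linear** over a field $\mathbb F$, either a fixed finite field or $\mathbb Q$, if there are known affine forms $\ell_{x,u,a}$ and a point $\theta^h$ for each generator $h$ such that

$$\ell_{x,u,a}(\theta^h)\ne0\iff h(x,u)=a. \tag{1}$$

A list task is linear over $\mathbb Q$. Use one variable per rule, let $\theta^h\in\{0,1\}^*$ indicate the selected rules, and let $\ell_{x,u,a}$ sum the variables of the rules in the current slot that output $a$. Steps given by unknown constant-degree polynomials over $\mathbb F_2$ also form a linear task.

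The **size** $M$ is a common upper bound on the number of variables, $T$, $|\Sigma|$ and the input length. Rules and forms are assumed computable in time $M^{O(1)}$.

### 3.2 Poisoning models

A **poisoning model** is a family $\mathcal C$ of nonempty sets covering $\Sigma^T$. The poisoner sees the target and the whole clean sample. It replaces each trace $z$ by a description of a set $C\in\mathcal C$ containing $z$, and the learner receives $(x,C,y)$. For instance, if $b$ tokens may be changed, $C$ is the Hamming ball of radius $b$ around the displayed trace. We assume that membership in $\operatorname{trie}(C)$ can be tested in time $M^{O(1)}$.

**Quantities for poisoning characterization.**

- The **Strahler number** $r(C)$ is the largest $r$ such that some subtree of $\operatorname{trie}(C)$ has at least $r$ forks on *every* root-to-leaf path.
- The **fork depth** $R(C)$ is the largest number of forks on *some* root-to-leaf path of $\operatorname{trie}(C)$.

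Let $r(\mathcal C)$ and $R(\mathcal C)$ be the maxima over $C\in\mathcal C$. Appendix D verifies the following values for $1\le b\le T$ and $1\le L\le T+1$.

| Poisoning of each trace | $r$ | $R$ |
|---|---|---|
| None | $0$ | $0$ |
| $b$ tokens erased at visible positions | $b$ | $b$ |
| Up to $b$ tokens changed | $b$ | $T$ |
| $b$ steps skipped at unknown positions | $b$ | $T$ |
| Up to $b$ insertions, deletions and changes | between $b$ and $7b$ | $T$ |
| True trace hidden among $L$ candidates | $\lfloor\log_2L\rfloor$ | $L-1$ |

### 3.3 Learning goals and hardness

Training inputs are drawn independently from an arbitrary unknown distribution $\mathcal D$. Each guarantee must hold with probability at least $1-\delta$. Time bounds also apply to evaluating the predictor.

- **Learning.** The predictor's answer is wrong with probability at most $\epsilon$ under $\mathcal D$.
- **Learning under shift** [11]. The learner also receives unlabeled samples from an arbitrary test distribution $\mathcal Q$. Its predictor abstains with probability at most $\epsilon$ under $\mathcal D$, and gives a wrong answer with probability at most $\epsilon$ under $\mathcal Q$.
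- **Reliable learning** [21]. The predictor abstains with probability at most $\epsilon$ under $\mathcal D$ and is wrong on no input. This implies learning under every shift.

A *statistical query* (SQ) learner [16] makes $q$ queries. Each returns the mean of a $[-1,1]$-valued function of an example to within $\tau$. In this model the poisoner is a fixed randomized map of the clean example. Training with bounded, approximate population gradients is a special case.

For general learners we use local pseudorandom generators. Let $\theta\in\{\pm1\}^N$ be uniform, and let $I$ be a uniform $K$-tuple of distinct indices in $[N]$. Call $\Pi:\{\pm1\}^K\to\{\pm1\}$ **$s$-secure** if no polynomial-time algorithm distinguishes $N^s$ samples $(I,\Pi(\theta_I))$ from samples with independent uniform labels, with advantage above $1/3$ for all large $N$.

**Assumption 3.1** (Daniely and Vardi [8]). For every $s>1$ there is an $s$-secure predicate on a constant number $K$ of bits.

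The *strong form* also requires $K=O(s)$. It follows from Applebaum and Lovett's conjecture on the XOR-MAJ predicate [1].

## 4 Theoretical results

### 4.1 The Strahler number governs poisoning

**Theorem 4.1.** *Let $\mathcal C$ be any poisoning model and $r=r(\mathcal C)$.*

*(a) Every linear task of size $M$ is learnable in time $M^{O(r+1)}\operatorname{poly}(1/\epsilon,\log(1/\delta))$. An online version makes fewer than $\binom{M+r+1}{r+1}$ mistakes on any input sequence. List tasks are also learnable with $M^{O(r+1)}$ statistical queries of tolerance $\epsilon M^{-O(r+1)}$.*

*(b) Let $1\le K\le r$ and $\epsilon=\delta=0.1$. For each $N\ge K$ there is a list task with $2N+1$ rules on which every SQ learner satisfies*

$$q/\tau^2\ \ge\ 0.9\tbinom NK-2. \tag{2}$$

*If an $s$-secure predicate on $K$ bits exists, there is also a sequence of list tasks with $2N+1$ rules that no $\operatorname{poly}(N)$-time learner learns from $N^s/2$ examples.*

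*Proof sketch.* The learner stores a space $V$ of polynomials of degree at most $r+1$ that vanish at the target's parameters. On an input it generates tokens, and forks whenever $V$ does not determine the next one. Each branch carries the product of the forms chosen at its forks. Steps determined by $V$ add no degree, however many there are.

If every branch forks $r+1$ times, the search tree cannot fit inside $\operatorname{trie}(C)$. Some branch is then refuted, and its product enlarges $V$. A dead end or a wrong answer also enlarges $V$. Hence the dimension of the polynomial space bounds the number of mistakes.

For (b), a subtree with $K$ forks on every path hides $K$ lookups in a secret table. ∎

**The pattern of poisoning.** Circuits with $b$ edits per trace are therefore learnable in time $(d+T)^{O(b+1)}$, under every distribution. The cost is not determined by the number of compatible traces. One flipped bit and a list of $T+1$ candidates leave equally many possibilities, but their exponents are $\Theta(1)$ and $\Theta(\log T)$. This answers Question 1.

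### 4.2 The fork depth governs poisoning under distribution shift

**Theorem 4.2.** *Let $\mathcal C$ be any poisoning model and $R=R(\mathcal C)$.*

*(a) Every linear task of size $M$ is reliably learnable in time $M^{O(R+1)}\operatorname{poly}(1/\epsilon,\log(1/\delta))$. An online version never errs and abstains fewer than $\binom{M+R+1}{R+1}$ times. For list tasks, $M^{O(R+1)}$ statistical queries of tolerance $\epsilon M^{-O(R+1)}$ suffice.*

*(b) For $1\le K\le R$, both lower bounds of Theorem 4.1(b) hold for learning under shift with $\epsilon=2^{-K}/20$ and $\delta=0.1$. They hold even when the test distribution is uniform and known.*

*Proof sketch.* For (a), use the same search tree, but answer only when no branch is cut off and all completed branches agree. For (b), a single path with $K$ forks hides a test of whether $K$ secret bits equal a given pattern. A learner that abstains correctly on these tests reveals enough about the bits to predict a hard predicate. ∎

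**Corollary 4.3 (Two dichotomies).** *Let $(\mathcal C_T)_{T\ge1}$ be poisoning models, and fix $\delta=0.1$. Under Assumption 3.1, one algorithm running in time $\operatorname{poly}(M,1/\epsilon)$ can*

- *learn all list tasks if and only if $\sup_T r(\mathcal C_T)<\infty$;*
- *learn all list tasks under shift if and only if $\sup_T R(\mathcal C_T)<\infty$.*

*Under the strong form, the optimal exponents of $M$ grow as $\Theta(r)$ and $\Theta(R)$. For SQ learners, with cost $q/\tau^2$, all these statements are unconditional.*

**Joint impact of the two shifts.** Clean traces have $R=0$, so arbitrary shift alone is tractable. One flipped token has $r=1$, so this poisoning alone is tractable. But one flipped token has $R=T$, so the combination is intractable. Knowing where the suspect tokens are removes this effect, since $b$ visible erasures have $R=b$. This answers Question 2.

**Explanation of the gap.** On inputs like those seen in training, all surviving branches give the right answer. The learner needs to finish only one of them, and it can take the one with the fewest forks. On unfamiliar inputs it must also exclude the other branches, so it pays for the one with the most forks. This answers Question 3.

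### 4.3 Random noise, local steps and parity

Many more errors can be tolerated when their possible positions are random.

**Theorem 4.4.** *Consider a list task with $\Sigma=\{\pm1\}$. Suppose each trace position is marked independently with probability $\eta<1/2$, independently of the inputs. The poisoner sees all marks, and may flip any marked tokens and $b$ further tokens in each trace. Then the task is learnable in time*

$$M^{O((b+1)/(1-2\eta))}\operatorname{poly}(1/\epsilon,\log(1/\delta)).$$

The hard tasks of Theorem 4.2 have steps that read many earlier tokens. Local steps avoid the obstruction.

**Theorem 4.5.** *Circuits of fan-in two with $b$ flips per trace are reliably learnable in time $M^{O(9^b)}\operatorname{poly}(1/\epsilon,\log(1/\delta))$.*

Finally, consider the setting of [24]. The answer is $\prod_{j\in P}x_j$ for an unknown $P\subseteq[d]$ of size $k$, a power of two with $2\le k\le d/2$. The trace lists the non-root internal nodes of the complete binary product tree on $P$, with leaves in increasing order. The training distribution $\mathcal D_\rho^P$ is uniform with probability $\rho$, and otherwise makes all bits in $P$ equal.

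**Corollary 4.6.** *Suppose $b$ tokens per trace may be flipped.*

*(a) For every $\rho>0$, error $\epsilon$ on uniform test inputs is attainable in time $d^{O(b+1)}\operatorname{poly}(1/(\rho\epsilon),\log(1/\delta))$, also by an SQ learner.*

*(b) Let $t$ be the largest power of two with $t\le\min(k,b+2)$. For $\rho=1$ and $\epsilon=\delta=0.1$, every SQ learner has $q/\tau^2\ge0.9\binom{d-k+t}{t}-2$.*

Thus the order $1/k$ found in [24] is a barrier for all efficient SQ learners, while every constant multiple of it is tolerable as a per-trace rate. Part (b) needs the SQ restriction, because Gaussian elimination learns parity from correct answers.

## 5 Conclusion

Two parameters of a prefix tree determine the worst-case cost of learning from poisoned reasoning. The Strahler number applies when training and test inputs have the same distribution, and the fork depth applies under arbitrary shift. One search procedure attains both bounds.

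**Limitations.** Our learner is not a transformer trained by teacher forcing. The upper bounds require correct answers and a constraint on each trace, which is stronger than a budget averaged over the dataset. The general lower bounds are worst cases over tasks, and Theorem 4.2(b) uses an accuracy that decreases with $K$.

Some restriction on the steps is also necessary. If arbitrary conjunctions are allowed, step $t$ can report that term $t$ of a DNF holds and no earlier step has fired. One flip then blanks the trace and leaves DNF learning, which is hard under Assumption 3.1 [8].

## References

1. B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC, 2016.
2. S. Arora and R. Ge. New algorithms for learning in presence of errors. ICALP, 2011.
3. P. Barceló, A. Kozachinskiy and T. Steifer. Ehrenfeucht–Haussler rank and chain of thought. ICML, 2025.
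4. A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 1992.
5. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
6. H. Chaudhari et al. Thought-Transfer: Indirect targeted poisoning attacks on chain-of-thought reasoning models. arXiv:2601.19061, 2026.
7. M. Clegg, J. Edmonds and R. Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. STOC, 1996.
8. A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
9. I. Doron-Arad, I. Mehalel and E. Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.
10. A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.
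11. S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.
12. S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
13. N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.
14. N. Joshi, R. Magen, N. Srebro, N. Tsilivis and G. Vardi. Learning to think from multiple thinkers. arXiv:2604.24737, 2026.
15. A. T. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. ALT, 2021.
16. M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
17. J. Kim and T. Suzuki. Transformers provably solve parity efficiently with chain of thought. ICLR, 2025.
18. O. Kullmann. Investigating a general hierarchy of polynomially decidable classes of CNF's based on short tree-like resolution proofs. ECCC TR99-041, 1999.
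19. N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
20. E. Malach. Auto-regressive next-token predictors are universal learners. ICML, 2024.
21. R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.
22. D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.
23. N. Wies, Y. Levine and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. ICLR, 2023.
24. L. Yin, D. Banerjee and G. Singh. Data shifts hurt CoT: A theoretical study. arXiv:2506.10647, 2025.

# Technical Appendices

## A Proof of Theorems 4.1(a) and 4.2(a)

Let $\theta^*$ be the target's parameter. For an input $x$, call a string *true* if it is a prefix of the target's output $(z,y)$.

Fix an integer $\lambda\ge1$. Polynomials of degree at most $\lambda$ in the task's variables form a space of dimension

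$$\Delta\le\tbinom{M+\lambda}{\lambda}\le(M+1)^\lambda .$$

The learner stores a subspace $V$, initially $\{0\}$. Call $V$ *sound* if all its members vanish at $\theta^*$.

### A.1 The search tree

Given $V$ and $x$, build a tree of strings $u$ with polynomial labels $\sigma_u$. The root is the empty string, with label $1$.

A node of length $T+1$ is a *complete* leaf. A shorter node with $\lambda$ forks strictly above it is a *cut* leaf. At any other node $u$, call a token $a$ *live* if $\sigma_u\ell_{x,u,a}\notin V$, and proceed as follows.

- If no token is live, $u$ is a *dead* leaf.
- If only $a$ is live, $u$ has the single child $ua$, with the same label $\sigma_u$.
- Otherwise $u$ is a fork. Each live token $a$ gives a child $ua$ with label $\sigma_u\ell_{x,u,a}$.

All labels and tested products have degree at most $\lambda$. The tree has at most $|\Sigma|^\lambda$ leaves, hence at most $J=(T+2)|\Sigma|^\lambda$ nodes.

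**Lemma A.1.** *Let $V$ be sound. Every node $u$ satisfies $\sigma_u\notin V$, and*

$$\sigma_u(\theta^*)\ne0\iff u\text{ is true}. \tag{3}$$

*Exactly one leaf is true, and it is not dead.*

*Proof.* Soundness gives $1\notin V$. Every other label equals its parent's label or is outside $V$ by liveness. This proves the first claim.

We prove (3) by induction from the root. If $u$ is not true, then $\sigma_u(\theta^*)=0$. Its children are not true, and their labels are multiples of $\sigma_u$.

Suppose that $u$ is true and is neither complete nor cut, and let $a^*$ be the true next token. By (1), $\sigma_u\ell_{x,u,a^*}$ is nonzero at $\theta^*$. It therefore lies outside $V$, so $a^*$ is live. If it is the only live token, the only child is true and keeps a label that is nonzero at $\theta^*$. At a fork, (1) shows that exactly the child $ua^*$ has such a label.

This proves (3). It also shows that the true path continues until it reaches a complete or cut leaf. ∎

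### A.2 Progress from a poisoned example

Given $(x,C,y)$, call a node *refuted* if it is dead or lies outside $\operatorname{trie}(C\times\{y\})$.

**Lemma A.2.** *Let $V$ be sound.*

1. *If $u$ is refuted, then $V+\operatorname{span}\{\sigma_u\}$ is sound and strictly larger than $V$.*
2. *If no node is refuted, every complete leaf lies in $C\times\{y\}$. If also $\lambda>r(C)$, a complete leaf exists. If also $\lambda>R(C)$, every leaf is complete.*

*Proof.* A refuted node is not true, by Lemma A.1 and because $z\in C$. Its label therefore vanishes at $\theta^*$ and lies outside $V$. This proves part 1.

Suppose no node is refuted. Then every leaf is complete or cut, and the tree lies in $\operatorname{trie}(C\times\{y\})$.

If all leaves are cut, the tree is a subtree of $\operatorname{trie}(C)$ with $\lambda$ forks on every root-to-leaf path. Hence $r(C)\ge\lambda$.

If some leaf is cut, the $\lambda$ forks above it have length less than $T$, and their children lie in $\operatorname{trie}(C)$. They are forks on one path of $\operatorname{trie}(C)$, so $R(C)\ge\lambda$. ∎

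Define two predictors.

- The predictor $f_V$ uses $\lambda=r+1$. It outputs the last token of the first complete leaf, or a default token if there is none.
- The predictor $g_V$ uses $\lambda=R+1$. If no leaf is cut and the complete leaves all end in one token, it outputs that token. Otherwise it abstains.

For sound $V$, the predictor $g_V$ is never wrong: when no leaf is cut, the true leaf is complete. By Lemma A.2, every mistake of $f_V$ and every abstention of $g_V$ yields a refuted node.

### A.3 Online and batch learning

After each example, the online learner adds the label of a refuted node to $V$, if there is one. Since $1\notin V$, there are fewer than $\Delta$ updates. This proves both online bounds.

Each liveness test is Gaussian elimination in dimension $\Delta$. We store $V$ by its generating labels. Each is a product of at most $\lambda$ given forms, so bit lengths over $\mathbb Q$ remain $M^{O(\lambda)}$. Thus an example is processed in time $M^{O(\lambda)}$.

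The batch learner repeats these updates until none of its $n$ examples has a refuted node. Call an input *bad* if $f_V$ errs on it or, for the second learner, if $g_V$ abstains on it. At termination no training input is bad.

We use sample compression [19], which lets the poisoner see the whole sample. The final $V$ is determined by a list of at most $\Delta$ pairs, each consisting of an example index and a node number in the current search tree. Reconstruction needs the listed inputs but not their sets $C$. There are at most $(nJ+1)^\Delta$ lists.

For a fixed list, the unlisted inputs are independent of the resulting predictor. Hence the probability that some list gives a predictor with bad mass above $\epsilon$ and no bad training input is at most

$$(nJ+1)^\Delta e^{-\epsilon(n-\Delta)}. \tag{4}$$

This is at most $\delta$ for some $n=M^{O(\lambda)}\epsilon^{-1}\log(2/(\epsilon\delta))$.

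### A.4 Statistical queries for list tasks

For a list task, labels have nonnegative coefficients and $\theta^*$ has entries in $\{0,1\}$. Call a monomial *true* if its value at $\theta^*$ is $1$, and *false* otherwise.

Maintain $V=\operatorname{span}(B)$ for a set $B$ of false monomials. Since $\sigma_u\notin V$, the label contains a monomial outside $B$. Let $m(u)$ be the first one in a fixed order. Nonnegativity and (3) give

$$m(u)\text{ is true}\ \Longrightarrow\ u\text{ is true}. \tag{5}$$

For $m\notin B$, let $p_m$ be the probability that an example has a refuted node and that its first refuted node $u$ has $m(u)=m$. Query every $p_m$ with tolerance $\tau=\epsilon/(2\Delta)$.

If an estimate exceeds $\tau$, then $p_m>0$, so $m$ is false by (5). Add it to $B$ and repeat. Otherwise the probability of a refuted node is at most $2\tau\Delta=\epsilon$, and we stop. There are at most $\Delta$ rounds of at most $\Delta$ queries. Lemma A.2 gives the guarantees for $f_V$ and $g_V$. ∎

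## B Proof of Theorems 4.1(b) and 4.2(b)

### B.1 A hard prediction problem

In the *lookup problem* for $\Pi$, a learner receives samples $(I,\Pi(\theta_I))$ for an unknown $\theta\in\{\pm1\}^N$. With probability at least $0.9$, it must output a predictor of $\Pi(\theta_I)$ with error at most $0.1$.

**Lemma B.1.** *Let $f$ be a random $\pm1$-valued function. Suppose that $\mathbb E_f(\mathbb E_x[\phi(x)f(x)])^2\le1/Z$ whenever $|\phi|\le1$. Any SQ algorithm that predicts $f$ with error at most $0.1$, with probability at least $0.9$, has $q/\tau^2\ge0.9Z-2$.*

*Proof.* Fix the algorithm's coins. Write each query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$, and consider the run in which every query is answered by $\mathbb E\phi_0$. This run does not depend on $f$.

By Markov's inequality, each of its answers is invalid with probability at most $1/(Z\tau^2)$. Its output has correlation at least $0.8$ with $f$ with probability at most $2/Z$. Against an oracle that gives these answers whenever they are valid, the success probability is at most $(q/\tau^2+2)/Z$. ∎

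**Lemma B.2.** *For $\Pi(v)=\prod_jv_j$, every SQ algorithm for the lookup problem satisfies (2). For $s$-secure $\Pi$, no polynomial-time algorithm solves it with $N^s/2$ samples.*

*Proof.* In the first case,

$$\mathbb E_I[\phi(I)\Pi(\theta_I)]=\sum_{|S|=K}c_S\prod_{i\in S}\theta_i,\qquad |c_S|\le\tbinom NK^{-1}.$$

Its second moment over uniform $\theta$ is $\sum_Sc_S^2\le\binom NK^{-1}$. Apply Lemma B.1.

In the second case, train on half of the $N^s$ samples, enforcing the polynomial time bound. Accept if the predictor matches at least $70\%$ of the remaining labels. The acceptance probability is at least $0.9-o(1)$ for labels $\Pi(\theta_I)$, and $o(1)$ for uniform labels. This contradicts security. ∎

Both reductions below use slots $0,1,\dots,N$. Slot $0$ has a single rule and performs all *public* steps, including arbitrary outputs on unreachable prefixes. Each slot $i\ge1$ has two rules, selected by $\theta_i$. A *lookup of $i$* uses slot $i$ to choose between two tokens determined by $(x,u)$. There are $2N+1$ rules in total.

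### B.2 Embedding a subtree

Choose $C\in\mathcal C$ and a subtree of $\operatorname{trie}(C)$ with at least $K$ forks on every root-to-leaf path.

On input $I=(i_1,\dots,i_K)$, the generator walks down this subtree. Between forks it takes the only child. At the $j$-th fork it looks up $i_j$, and takes the first child if $\theta_{i_j}=1$ and the second otherwise. After $K$ forks it publicly completes its prefix to the first available member of $C$.

The trace determines $\theta_I$, so a public final step can output $\Pi(\theta_I)$.

Take $I$ uniform, and let the poisoner always report the same description of $C$. The examples are $(I,C,\Pi(\theta_I))$, so a learner solves the lookup problem. Lemma B.2 proves Theorem 4.1(b). ∎

### B.3 Embedding a path

Choose $C\in\mathcal C$ and $z^\circ\in C$ whose path has at least $K$ forks. At each of the first $K$ forks, fix a child off the path.

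Inputs are now pairs $(I,v)$ with $v\in\{\pm1\}^K$. The generator follows $z^\circ$ and looks up $i_j$ at the $j$-th fork, for $j\le K$. It stays on the path if $\theta_{i_j}=v_j$. Otherwise it takes the fixed other child and publicly completes the trace inside $C$.

The answer is $1$ if the trace equals $z^\circ$, and $-1$ otherwise. Thus it is $1$ exactly when $v=\theta_I$. The poisoner always reports $C$.

The test distribution $\mathcal Q$ is uniform. Under the training distribution $\mathcal D$, the tuple $I$ is uniform, and $v$ is uniform subject to $\Pi(v)\ne\Pi(\theta_I)$. Such $v$ exist because both kinds of predicate in Lemma B.2 are nonconstant.

Every training answer is $-1$. Hence a fixed randomized map turns a sample $(I,\Pi(\theta_I))$ into a training example. Averaging over this map simulates each statistical query by one query of the same tolerance.

Suppose $g$ meets the guarantee under shift with $\epsilon=2^{-K}/20$. Given $I$, each admissible $v$ has probability at least $2^{-K}$ under the relevant distribution. Therefore

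$$\Pr_I\big[g\text{ abstains on some }(I,v)\text{ with }\Pi(v)\ne\Pi(\theta_I)\big]\le\tfrac1{20},$$

$$\Pr_I\big[g\text{ gives a wrong answer on some }(I,v)\big]\le\tfrac1{20}.$$

Let $A_I$ be the set of $v$ on which $g(I,v)$ is $1$ or an abstention. Outside these two events, $A_I$ contains $\theta_I$, and every $v\in A_I$ has $\Pi(v)=\Pi(\theta_I)$.

Outputting $\Pi(v)$ for the first $v\in A_I$ therefore has error at most $0.1$, and takes $2^K$ evaluations of $g$. Lemma B.2 proves Theorem 4.2(b). ∎

### B.4 Proof of Corollary 4.3

Sufficiency follows from parts (a). For necessity, suppose the relevant parameter is unbounded and a learner runs in time $(M/\epsilon)^c$.

Take $s>c+1$ and an $s$-secure predicate on $K$ bits. Fix $T$ for which the parameter is at least $K$, and let $N\to\infty$. Then $C$ and $\epsilon$ are fixed, and $M=2N+1$ for large $N$. The learner eventually uses at most $N^s/2$ examples, contradicting part (b).

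Under the strong form, $s$ can be taken proportional to $r$ or $R$. This gives the lower bounds on the exponents. For SQ learners, use (2) with $K=r$ or $K=R$. ∎

## C Proofs for Section 4.3

### C.1 Proof of Theorem 4.4

Use the monomial version from Section A.4, with $\lambda=\lceil2(b+1)/(1-2\eta)\rceil$. Call an example *open* if its tree has no complete leaf. Starting from $B=\emptyset$, repeat the following.

1. If some example has a dead leaf $u$, or a complete leaf $u$ with the wrong answer, add $m(u)$ to $B$.
2. Otherwise, if at most $\epsilon n/2$ examples are open, stop. Predict from the first complete leaf, as $f_V$ does.
3. Otherwise add a monomial of largest score $S(m)$, defined next.

In step 3, each open example $i$ has exactly $2^\lambda$ leaves, all cut. For such a leaf $u$, let $e_i(u)$ count the tokens chosen at its $\lambda$ forks that differ from the displayed tokens at the same positions. Define

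$$S(m)=\sum_{i\text{ open}}\ \sum_{\text{leaves }u:\ m(u)=m}\big(e_i(u)-\lambda/2+1\big).$$

At every fork exactly one child disagrees with the displayed token. So $e_i$ averages $\lambda/2$ over the leaves, and $\sum_mS(m)$ is $2^\lambda$ times the number of open examples. This exceeds $\epsilon n$. The chosen monomial is therefore outside $B$ and has $S(m)>\epsilon n/\Delta$.

Step 1 adds only false monomials, by Lemma A.1 and (5). To handle step 3, condition on the inputs, and fix a set $B$ of false monomials and a true monomial $m$. The trees are now fixed and independent of the marks.

By (5), only the true leaf of an open example can contribute to $S(m)$. For that leaf, $e_i(u)\le b+X_i$, where $X_i$ counts the marks at its fork positions. The $X_i$ are independent $\operatorname{Binomial}(\lambda,\eta)$ variables. Since $b+1-\lambda/2\le-\eta\lambda$, every choice by the poisoner gives

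$$S(m)\le\sum_i(X_i-\eta\lambda),$$

where the sum runs over a fixed set of at most $n$ examples. By Hoeffding's inequality, the right side exceeds $\epsilon n/\Delta$ with probability at most $\exp(-2\epsilon^2n/(\Delta\lambda)^2)$.

Take a union bound over the at most $\Delta2^\Delta$ pairs $(B,m)$. For some $n=O(\Delta^2\lambda^2\epsilon^{-2}(\Delta+\log(1/\delta)))$, with probability at least $1-\delta/2$ no true monomial is ever added. The algorithm then stops within $\Delta$ rounds, with training error at most $\epsilon/2$.

There are at most $2^\Delta$ possible predictors. Another Hoeffding bound and union bound give population error at most $\epsilon$, except with probability $\delta/2$. ∎

### C.2 Proof of Theorem 4.5

First run the batch learner of Section A.3 with $\lambda=b+1$. For an input $x$, let $(\hat z,\hat y)$ be the first complete leaf, if one exists. On every training input it exists, and Lemma A.2 and the triangle inequality give

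$$\operatorname{dist}(\hat z,z)\le2b\quad\text{and}\quad\hat y=y, \tag{6}$$

where dist is Hamming distance.

Put $W=\sum_{j=0}^{2b}3^j$. Say that a set of at most $W$ candidate gates *excludes* $x$ if no sequence $(z',\hat y)$ with $\operatorname{dist}(z',\hat z)\le2b$ satisfies all their equations on input $x$.

**Lemma C.1.** *Condition (6) fails if and only if some set of at most $W$ gates of the target excludes $x$.*

*Proof.* If (6) holds, then $z'=z$ satisfies every target gate, so no such set exists.

Suppose (6) fails. We use a standard bounded search tree. For $E\subseteq[T]$, let $\hat z^E$ be $\hat z$ with the positions in $E$ flipped. When $|E|\le2b$, the sequence $(\hat z^E,\hat y)$ is not the target's output, so it violates some target gate $\gamma_E$.

Start at $E=\emptyset$. When $|E|<2b$, branch to $E\cup\{i\}$ for each of the at most three trace positions $i\notin E$ occurring in the equation of $\gamma_E$. This tree has at most $W$ nodes.

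Suppose $(\hat z^{E^*},\hat y)$ satisfies all gates chosen in the tree, with $|E^*|\le2b$. At any node $E\subseteq E^*$, the gate $\gamma_E$ is violated at $E$ and satisfied at $E^*$. It therefore involves a position in $E^*\setminus E$, and so $E$ has a child contained in $E^*$. Starting from the root, this gives an infinite path, a contradiction. Hence the chosen gates exclude $x$. ∎

Let $\mathcal B$ consist of all sets that exclude some training input. By (6) and Lemma C.1, no member of $\mathcal B$ consists only of target gates.

The new predictor outputs $\hat y$ if a complete leaf exists and every set excluding $x$ belongs to $\mathcal B$. Otherwise it abstains. By Lemma C.1 it is never wrong, and by construction it answers on all training inputs.

There are at most $(M+1)^W$ sets, and each is tested by enumerating at most $(T+1)^{2b}$ strings. Including $\mathcal B$ in the compression multiplies (4) by at most $2^{(M+1)^W}$. Since $W=O(9^b)$, the theorem follows. ∎

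### C.3 Proof of Corollary 4.6

The decomposition is a circuit task of size $O(d^3)$. Every event has probability under $\mathcal D_\rho^P$ at least $\rho$ times its uniform probability. Theorem 4.1(a) with accuracy $\rho\epsilon$ proves (a).

For (b), let $P$ consist of the last $k-t$ coordinates and a uniform $t$-subset $S\subseteq[d-k+t]$. The leftmost subtree with $t$ leaves computes $\chi_S(x)=\prod_{j\in S}x_j$. The poisoner overwrites its $t-2\le b$ non-root internal nodes by $1$.

The poisoned example is then a function of $(x,\chi_S(x))$ that does not otherwise depend on $S$. A predictor of the answer gives a predictor of $\chi_S$ with the same error. The characters $\chi_S$ are orthonormal, so Bessel's inequality gives the hypothesis of Lemma B.1 with $Z=\binom{d-k+t}{t}$. ∎

## D Values of the two parameters

Suppose a rule guesses each token from its prefix and errs at most $b$ times on every member of $C$. Then $r(C)\le b$, because in any subtree one can follow a child different from the guess at every fork.

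**Erasures.** The trie forks exactly at the erased positions, so $r=R=b$. Clean traces are the case $b=0$.

**Changed tokens.** Guessing the displayed token gives $r\le b$. The ball contains a $b$-dimensional subcube, so $r\ge b$. Every proper prefix of the displayed trace is a fork, so $R=T$.

**Skipped steps.** Here $C$ consists of the length-$T$ supersequences of a displayed string $\tilde z$ of length $T-b$. Guess the next unmatched token of $\tilde z$, matching greedily. All $T-b$ tokens are eventually matched, so $r\le b$.

Since $\tilde z\Sigma^b\subseteq C$, equality holds. Any token can be inserted after any prefix of $\tilde z$, so a path through $\tilde z$ has $T$ forks.

**Candidate lists.** A subtree with $r$ forks on every root-to-leaf path has at least $2^r$ leaves, so $2^r\le L$. A path with $R$ forks gives $R+1$ distinct members, so $R\le L-1$. The first bound is attained by a binary subcube. The second is attained by a string together with $L-1$ variants, each changed at a different position.

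**General edits.** Edit balls can contain Hamming balls of radius $b$, so $r\ge b$ and $R=T$.

For the upper bound, prune a subtree witnessing $r$ to a binary tree with exactly $r$ forks on each root-to-leaf path. Extend each of its $2^r$ leaves to a member of $C$. Fix an alignment turning that member into the displayed string with at most $b$ edits.

Assign each edit to the first fork token at or after it, discarding edits after the last fork token. Record the index $j\in[r]$ of that fork and one of six types:

- an insertion or a deletion before the fork token (two types);
- a change or a deletion of the fork token itself, together with which child it is (four types).

Changes to other tokens are not recorded.

This multiset determines the leaf. Given the first $j-1$ choices, we know the position of fork $j$ and the net number of insertions before it. Its choice is then either recorded or readable from the displayed string. Hence

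$$2^r\le\tbinom{6r+b}{b}\le\big(e(1+6r/b)\big)^b.$$

Since $2^\xi>e(1+6\xi)$ for all $\xi\ge7$, we get $r<7b$. ∎
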